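# Near-minimax model management for multifidelity Monte Carlo estimation over convex classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies model management among all algorithms that evaluate models at independent random inputs, including biased, nonlinear, and fully adaptive ones. Only model evaluations are charged. Knowledge about the models is a convex, weakly compact class of joint output laws on which the scalar high-fidelity mean is continuous. We derive a convex optimization problem that selects one randomized rule for choosing models at a single input. With budget $4p$, the average of independent runs of this rule has a worst-case root mean squared error at most $3.3$ times that of the best algorithm with budget $p$. The constants do not depend on the budget, the class, the costs, or the number of models. If there are finitely many models and the Monte Carlo rate is attainable, such averages are asymptotically minimax with the exact constant. If the output laws are dominated, then even with infinitely many models the Monte Carlo rate is attainable if and only if there is an unbiased estimator with bounded variance and bounded expected cost. As an example, we determine up to constants the minimax error for surrogates with a posteriori error bounds of bounded mean.

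**Key words.** multifidelity, model management, minimax estimation, adaptive sampling, unbiased estimation

**AMS subject classifications.** 65C05, 62C20, 62L05

## 1. Introduction.

Cheap approximations can greatly reduce the cost of estimating the mean output of an expensive model. Multilevel Monte Carlo [10] achieves this with a hierarchy of discretizations. Peherstorfer, Willcox, and Gunzburger [18] dispensed with the hierarchy and posed the division of work among arbitrary surrogates as an optimization problem. Their multifidelity Monte Carlo (MFMC) method optimizes the sample sizes and coefficients of one particular estimator. An algorithm can do much more. It can let one output determine which model to run next, return to earlier inputs, learn from past evaluations, combine outputs nonlinearly, and accept a bias. It can also use knowledge other than correlations, such as error certificates, orderings between models, or bounds on how often several surrogates fail together. We ask what the optimal model management is when all of this is allowed.

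We answer the question up to universal constants when the inputs are independent and the knowledge is a convex, weakly compact class of output laws on which the scalar target is continuous. Every algorithm can then be replaced by a plain Monte Carlo average of independent *replicates*. Each replicate handles one input and follows a rule fixed in advance by a convex program.

- At every budget, the replacement loses at most a factor $4$ in cost and a factor $3.3$ in worst-case root mean squared error (RMSE); see Theorem 3.3. The high-fidelity model need not be affordable.
- A median of blocks of replicates is optimal up to universal constants at every failure probability $\delta\le 1/16$; see Corollary 3.4.
- If finitely many models permit the rate $p^{-1/2}$, the loss vanishes as the budget $p$ grows; see Theorem 3.5(a).
- For dominated output laws, if any algorithms attain worst-case RMSE $(\gamma+o(1))p^{-1/2}$, then one exactly unbiased replicate has variance times expected cost at most $\gamma^2$; see Theorem 3.5(b).

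Rhee and Glynn [20] construct unbiased estimators of finite variance and cost under sufficient conditions on convergence rates. Within our setting, Theorem 3.5 gives a necessary and sufficient condition.

Several methods enlarge the family of estimators in [18]. They include approximate control variates [13] and multilevel best linear unbiased estimators [21], whose sample allocations are computed by conic programming [5, 4] or learned from pilot samples [6]. Output-dependent sampling appears in selective refinement [8], adaptive nested simulation [11], and active inference [22, 2]. These works optimize or analyze estimators of a prescribed form. Bounds against all adaptive algorithms are known for particular problems, for example in [16, 23]. A general theory of interactive decision making characterizes convex classes up to polynomial factors [3].

Two lines of work are closest to ours. For a fixed experiment, Donoho and Liu [7], Juditsky and Nemirovski [15], and Polyanskiy and Wu [19] show that a modulus of continuity governs the estimation of affine functionals over convex classes. Our duality argument follows the idea of [19], but here the experiment is chosen sequentially and its cost depends on the unknown law. Lee and Valiant [16] study the mixing weight of two populations of coins. When both populations are known, they show that a linear estimator treating one coin at a time, tuned at the true weight, is optimal up to a constant. Lemma A.2 plays the role of their decomposition lemma and has a different proof. Comparing Hellinger distance with query cost is also central to [1]. The step that handles arbitrary convex classes is to describe adaptive rules and their estimators jointly by a convex cone, and to mix a third law into the two hypotheses so that it controls both variance and cost.

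Section 2 fixes the setting. Section 3 constructs the estimator and proves the main results. Section 4 solves an example, and section 5 concludes. The duality and information inequalities are proved in Appendix A.

## 2. Problem setup.

The models and the knowledge about them are described in section 2.1, and the competing algorithms in section 2.2.

### 2.1. Models.

Let $Z$ be a random input and let $f^{(1)},f^{(2)},\dots$ be $k\le\infty$ models. The output $X_i=f^{(i)}(Z)$ lies in a Polish space. The high-fidelity output $X_1$ is real. For a finite set $S$ of models, write $X_S=(X_i)_{i\in S}$. The law of $X=(X_i)_i$ is $P$, and the law of $X_S$ is $P_S$.

Evaluating the models in $S$ at one input costs $w(S)\in[0,\infty]$. We assume that:

- $w$ is monotone under inclusion and vanishes only at $\emptyset$;
- for each $b<\infty$, only finitely many sets satisfy $w(S)\le b$;
- some model has finite cost.

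The smallest nonzero cost is $w_{\min}>0$. The usual case is $w(S)=\sum_{i\in S}w_i$. The value $w_1=\infty$ describes an exact solution that cannot be computed.

The target is $s(P)=\mathbb E_P[X_1]$, and all that is known is that $P\in\mathcal P$. The following assumption is in force unless stated otherwise.

**Assumption 2.1.** *The class $\mathcal P$ is convex and compact under weak convergence. The function $s$ is finite, continuous, and not constant on $\mathcal P$.*

Any collection of constraints $\mathbb E_P[h(X)]\le 1$, with $h\ge0$ lower semicontinuous, defines a closed convex class. So does the requirement that $X$ lie in a closed set. Pointwise error bounds, mean square error bounds, and orderings between models are of this kind. For real outputs, bounds on their second moments then give compactness and the continuity of $s$. Variance bounds about unknown means are not convex constraints; section 3.5 returns to them.

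### 2.2. Problem formulation.

An *algorithm* has a random seed and access to independent copies $Z_1,Z_2,\dots$ of $Z$. At each step it evaluates a model at the next unused input, evaluates a further model at an earlier input, or stops and returns a number $\hat s$. Each decision is a measurable function of the seed and all outputs seen so far.

Let $S_j$ be the set of models evaluated at $Z_j$. The algorithm has *budget* $p$ if $\sum_jw(S_j)\le p$ in every run. Our benchmark is

$$
\varepsilon^*(p)=\inf_{\text{algorithms with budget }p}\ \sup_{P\in\mathcal P}\ \big(\mathbb E_P[(\hat s-s(P))^2]\big)^{1/2}.
$$

## 3. Minimax multifidelity Monte Carlo.

Section 3.1 defines the estimator, and section 3.2 optimizes it and compares it with $\varepsilon^*$. Sections 3.3 and 3.4 treat high confidence and large budgets. Section 3.5 discusses the assumptions.

### 3.1. The estimator.

An *allocation with cap* $b<\infty$ consists of bounded continuous functions of $x_S$, namely

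- $F_{S,i}\ge0$ for $i\notin S$ and $w(S\cup\{i\})\le b$;
- $m_S\ge0$, $v_S\ge0$, and $g_S$ for $S\neq\emptyset$ and $w(S)\le b$.

For all other indices these functions are zero. For $S\ne\emptyset$ we require, pointwise,

$$
m_S+\sum_{i\notin S}F_{S,i}=\sum_{i\in S}F_{S\setminus\{i\},i},\tag{3.1}
$$

$$
g_S^2\le m_Sv_S.\tag{3.2}
$$

Here $F_{S,i}$ is the rate at which model $i$ is run after $x_S$ has been seen, and $m_S$ is the rate of stopping there. Condition (3.2) says that a $2\times2$ matrix is positive semidefinite. The allocations with cap $b$ therefore form a convex cone $\mathcal A_b$, and so does the increasing union $\mathcal A_\infty=\bigcup_b\mathcal A_b$.

Let $N_S$ be the common value in (3.1). Put $n=N_\emptyset=\sum_iF_{\emptyset,i}$ and

$$
g=\sum_Sg_S,\qquad v=\sum_Sv_S,\qquad c=\sum_Sw(S)m_S .
$$

**Algorithm 1.** The inputs are an allocation, an offset $a\in\mathbb R$, and a budget $B$. If $n=0$, return $a$. Otherwise repeat the following *replicate* independently.

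1. Draw a new input and set $S=\emptyset$.
2. With probability $F_{S,i}(X_S)/N_S(X_S)$, evaluate model $i$, add it to $S$, and repeat this step. With the remaining probability $m_S(X_S)/N_S(X_S)$, go to step 3.
3. Record the score $\psi=a+n\,g_S(X_S)/m_S(X_S)$. The replicate has cost $C=w(S)$.

Halt just before an evaluation would take the total cost above $B$. Discard the unfinished replicate and return the average of the recorded scores.

**Lemma 3.1.** *If $n>0$, then $\sum_Sm_S=n$, and a replicate satisfies*

$$
\mathbb E_P[\psi]=a+\mathbb E_P[g],\qquad \mathbb E_P[(\psi-a)^2]\le n\,\mathbb E_P[v],\qquad \mathbb E_P[C]=\mathbb E_P[c]/n .
$$

*Proof.* Condition on $X$. By induction on $|S|$ and (3.1), the replicate visits $S$ with probability $N_S/n$ and passes from $S$ to $S\cup\{i\}$ with probability $F_{S,i}/n$. It therefore stops at $S$ with probability $m_S/n$. By (3.2), $g_S=0$ wherever $m_S=0$, and $g_S^2/m_S\le v_S$ elsewhere. Sum over $S$. ∎

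The number of completed replicates depends on their scores. The next lemma shows that this causes no bias and little additional variance. Its symmetry argument comes from fixed-cost sequential sampling [17].

**Lemma 3.2.** *Let $(\psi_j,C_j)$ be i.i.d., with $\psi_j$ square integrable and $w_{\min}\le C_j\le b$. Let $B>3b$ and $M=\max\{m:C_1+\dots+C_m\le B\}$. The average $\hat s$ of $\psi_1,\dots,\psi_M$ satisfies*

$$
\mathbb E[\hat s]=\mathbb E[\psi_1],\qquad \operatorname{Var}[\hat s]\le\frac{\operatorname{Var}[\psi_1]\,\mathbb E[C_1]}{B-3b}.
$$

*Proof.* We have $M\ge3$, and the event $\{M=m\}$ is invariant under permutations of the first $m$ pairs. Hence $\mathbb E[\hat s\,1_{M=m}]=\mathbb E[\psi_11_{M=m}]$. Summing over $m$ gives the mean.

Put $\xi_j=\psi_j-\mathbb E[\psi_1]$. The same symmetry gives

$$
\operatorname{Var}[\hat s]=\mathbb E\Big[\xi_1\xi_2+\frac{(\xi_1-\xi_2)^2}{2M}\Big]=\mathbb E\Big[\frac{(\xi_1-\xi_2)^2}{2M}\Big].
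$$

Let $M'=\max\{m:C_3+\dots+C_{m+2}\le B-2b\}$. Then $1\le M'\le M$, and $M'$ is independent of the first two pairs. Thus $\operatorname{Var}[\hat s]\le\operatorname{Var}[\psi_1]\,\mathbb E[1/M']$.

By maximality, $C_3+\dots+C_{M'+2}>B-3b$. So $(B-3b)/M'$ is less than the average of these $M'$ costs. That average has mean $\mathbb E[C_1]$ by the first part of the proof. ∎

### 3.2. Optimal allocation.

For a cap $b\le\infty$ and a cost scale $q>0$, our model management problem is

$$
J^*(b,q)=\inf_{\mathcal A_b\times\mathbb R}J_q,\qquad
J_q=\sup_{P\in\mathcal P}\big|s(P)-a-\mathbb E_P[g]\big|+\frac1{2\sqrt q}\sup_{P\in\mathcal P}\mathbb E_P[v+c].\tag{3.3}
$$

The problem is convex in the allocation and the offset. Lemmas 3.1 and 3.2, together with $\sqrt{\mathbb E[v]\,\mathbb E[c]}\le\mathbb E[v+c]/2$, give

$$
\sup_{P\in\mathcal P}\mathrm{RMSE}_P\le J_q\quad\text{for Algorithm 1 with cap }b\text{ and budget }q+3b.\tag{3.4}
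$$

This also holds for $n=0$, since then $g=0$.

We next define the dual quantity. A *rule* $T$ with cap $b<\infty$ is a measurable map that assigns to each record $(S,x_S)$ either "stop" or a model $i\notin S$ with $w(S\cup\{i\})\le b$. Started from the empty record at one input, it ends with a set $S_T$. Let $P_T$ be the law of its final record.

A triple $(P,Q,R)\in\mathcal P^3$ is *$(b,q)$-admissible* if every rule with a finite cap at most $b$ satisfies

$$
\chi_T^2:=\int\frac{(dP_T-dQ_T)^2}{dR_T}\le\frac4q\,\mathbb E_R[w(S_T)].\tag{3.5}
$$

Here $0/0=0$ and $x/0=\infty$ for $x>0$. Define

$$
\omega(b,q)=\sup\Big\{\tfrac12\big(s(P)-s(Q)\big):(P,Q,R)\text{ is }(b,q)\text{-admissible}\Big\}.
$$

This quantity involves only one input.

It is also positive. Take $s(P)>s(Q)$ and $R=(P+Q)/2$. For $0<t\le1$, the two laws $R\pm t(P-Q)/2$ have $\chi^2_T\le4t^2$ relative to $R$. A rule either stops at once, giving $\chi^2_T=0$, or costs at least $w_{\min}$. The resulting triple is therefore admissible when $t^2\le w_{\min}/q$.

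**Theorem 3.3.** *Under Assumption 2.1, every budget $p>0$ satisfies*

$$
\varepsilon^*(4p)\le J^*(p,p)\le\omega(p,p)\le2\sqrt{\mathrm e}\;\varepsilon^*(p).\tag{3.6}
$$

*In particular, for a suitable allocation and offset, Algorithm 1 with budget $4p$ has RMSE at most $3.3\,\varepsilon^*(p)$ for every $P\in\mathcal P$.*

*Moreover, if some algorithm with budget $p$ satisfies $|\hat s-s(P)|\le\varepsilon$ with probability at least $0.9$ for every $P\in\mathcal P$, then $J^*(p,p)\le2\varepsilon$.*

*Proof.* The first inequality follows from (3.4), and the second is Lemma A.1.

For the third, let $(P,Q,R)$ be $(p,q)$-admissible and put

$$
P'=\tfrac12(P+R),\qquad Q'=\tfrac12(Q+R),\qquad G=s(P')-s(Q')=\tfrac12\big(s(P)-s(Q)\big).
$$

Both laws lie in $\mathcal P$. Fix an algorithm with budget $p$, and let $\mathbf P$ and $\mathbf Q$ be the laws of its transcript under $P'$ and $Q'$. Lemma A.3 with $\tau=\theta=-\theta'=1/4$ gives

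$$
\rho:=\int\sqrt{d\mathbf P\,d\mathbf Q}\ \ge\ \mathrm e^{-p/(2q)}.
$$

Integrate $G\le|\hat s-s(P')|+|\hat s-s(Q')|$ against $\sqrt{d\mathbf P\,d\mathbf Q}$. The Cauchy–Schwarz inequality yields

$$
G\rho\le\mathrm{RMSE}_{P'}+\mathrm{RMSE}_{Q'}.\tag{3.7}
$$

Taking $q=p$ completes (3.6). Since $\omega(p,p)>0$ and $2\sqrt{\mathrm e}<3.3$, some feasible point with cap $p$ has $J_p\le3.3\,\varepsilon^*(p)$.

Now suppose that the error of the algorithm exceeds $\varepsilon$ with probability at most $\delta\le1/2$ throughout $\mathcal P$, and that $G>2\varepsilon$. The event $E=\{|\hat s-s(P')|\le\varepsilon\}$ has $x=\mathbf P(E^c)\le\delta$ and $y=\mathbf Q(E)\le\delta$. Hence

$$
\rho\le\sqrt{(1-x)y}+\sqrt{x(1-y)}=\sin\big(\arcsin\sqrt x+\arcsin\sqrt y\big)\le2\sqrt{\delta(1-\delta)}.
$$

We conclude that

$$
2\sqrt{\delta(1-\delta)}<\mathrm e^{-p/(2q)}\quad\Longrightarrow\quad\omega(p,q)\le2\varepsilon.\tag{3.8}
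$$

For $\delta=0.1$ and $q=p$, the hypothesis reads $0.6<\mathrm e^{-1/2}$, which is true. ∎

The last statement also covers competitors whose budget holds only in expectation. An algorithm with expected cost $p$ and RMSE $\varepsilon$, halted at cost $20p$, has error at most $\sqrt{20}\,\varepsilon$ with probability at least $0.9$.

### 3.3. High confidence.

**Corollary 3.4.** *Let $0<\delta\le1/16$. Suppose that some algorithm with budget $p$ has error at most $\varepsilon$ with probability at least $1-\delta$ for every $P\in\mathcal P$. Then a median of independent blocks of replicates, all from one allocation, has budget $96p$ and error at most $17\varepsilon$ with probability at least $1-\delta$ for every $P\in\mathcal P$.*

*Proof.* Put $\ell=\log(1/\delta)$ and $q=2p/\ell$. Then $\mathrm e^{-p/(2q)}=\delta^{1/4}\ge2\sqrt\delta$. By (3.8) and Lemma A.1, some feasible point has $J_q\le D:=17\varepsilon/8$. If its $n$ is zero, return $a$. Otherwise let $\beta$ be the first term of $J_q$, so that $\mathbb E_P[v+c]\le2\sqrt q(D-\beta)$.

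Put $t=\sqrt q/(2D)$. A block runs a Poisson number of replicates, with mean $tn$, and returns $a+(tn)^{-1}\sum_j(\psi_j-a)$. By Lemma 3.1, its expected cost is $t\,\mathbb E_P[c]\le q$. Its mean squared error is at most

$$
\beta^2+\mathbb E_P[v]/t\le\beta^2+4D(D-\beta)\le4D^2.
$$

Abort a block, returning $a$, if its cost would exceed $16q$. By Markov's inequality, a block is aborted or has error above $8D=17\varepsilon$ with probability at most $1/8$.

Use $K=\lfloor3\ell\rfloor\ge5\ell/2$ blocks. They cost at most $16qK\le96p$. By Chernoff's bound, at least half of them fail with probability at most $(7/16)^{K/2}\le\delta$. ∎

### 3.4. Large budgets and unbiasedness.

Let

$$
\gamma=\liminf_{p\to\infty}\sqrt p\;\varepsilon^*(p).
$$

Call $\mathcal P$ *dominated* if, for each $S$ of finite cost, the laws $P_S$ with $P\in\mathcal P$ have densities with respect to one $\sigma$-finite measure. This holds, for example, if every model of finite cost has countably many possible outputs.

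**Theorem 3.5.** *Under Assumption 2.1, $\gamma>0$ and the following hold.*

*(a) If $k<\infty$ and $\gamma<\infty$, then $\sqrt p\,\varepsilon^*(p)\to\gamma$. With suitable allocations and offsets, Algorithm 1 with budget $p$ has worst-case RMSE $(1+o(1))\,\varepsilon^*(p)$.*

*(b) If $\mathcal P$ is dominated and $\gamma<\infty$, there is a replicate, with measurable rates and possibly without a cap, that satisfies*

$$
\mathbb E_P[\psi]=s(P),\qquad\operatorname{Var}_P[\psi]\;\mathbb E_P[C]\le\gamma^2\qquad\text{for all }P\in\mathcal P.
$$

*It terminates almost surely, and its variance and expected cost are bounded on $\mathcal P$.*

*(c) Conversely, if any estimator is unbiased on $\mathcal P$ with bounded variance and bounded expected cost, then $\varepsilon^*(p)=O(p^{-1/2})$.*

*Proof.* We first show that

$$
\sqrt q\,J^*(\infty,q)\le\sqrt q\,\omega(\infty,q)\le\gamma\qquad\text{for all }q>0.\tag{3.9}
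$$

The first inequality is Lemma A.1. For the second, take an $(\infty,q)$-admissible triple and put $\Delta=s(P)-s(Q)$. Consider the laws $P_\theta$ of Lemma A.3 for $|\theta|\le\tau/2$, and write $\kappa=1-2\tau$.

Fix an algorithm with budget $p$, and use (A.1) with $\mu=(P+Q+R)/3$. The likelihood of the transcript is a product of at most $p/w_{\min}$ factors. Each is affine in $\theta$ and lies between $3\min\{\kappa,\tau/2\}$ and $3$. We may therefore expand under the integral. The affinity of the transcripts at $\theta$ and $\theta'$ is

$$
1-\tfrac18I(\theta)(\theta-\theta')^2+o\big((\theta-\theta')^2\big),
$$

where $I$ is the Fisher information. Lemma A.3 gives $I(\theta)\le4p/(q\kappa^2)$.

Fix a smooth prior density on $[-\tau/2,\tau/2]$ that vanishes at the endpoints and has finite Fisher information $I_0$. By the van Trees inequality [12], any estimator of an affine function of $\theta$ with slope $\Delta$ has Bayes mean squared error at least $\Delta^2/(\sup I+I_0)$. Thus

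$$
\varepsilon^*(p)^2\ge\frac{\Delta^2}{4p/(q\kappa^2)+I_0}.
$$

Letting $p\to\infty$ and then $\tau\to0$ gives $\gamma\ge\sqrt q\,\Delta/2$. This proves (3.9), and also $\gamma>0$.

(a) Let $W$ be the largest finite value of $w$, so that $\mathcal A_\infty=\mathcal A_W$. Apply (3.4) and (3.9) with $q=p-3W$. Nearly optimal feasible points give RMSE at most $(\gamma+o(1))/\sqrt p$ with budget $p$. By the definition of $\gamma$, we also have $\varepsilon^*(p)\ge(\gamma-o(1))/\sqrt p$.

(b) Taking $q=l^2$ in (3.9), we obtain allocations and offsets, indexed by $l\in\mathbb N$, with

$$
\big|s(P)-a^l-\mathbb E_P[g^l]\big|\le\frac{\gamma+1}l,\qquad\mathbb E_P[v^l+c^l]\le2\gamma+\frac2l\qquad(P\in\mathcal P).\tag{3.10}
$$

Put $K=2\gamma+2$. By Lemma 3.1 and its proof, $n^l\le K/w_{\min}$, and all $F^l_{S,i}$ and $m^l_S$ are at most $n^l$. Moreover $(\sum_S|g^l_S|)^2\le n^lv^l$. The components $F^l_{S,i}$, $m^l_S$, $g^l_S$, and $a^l$ are therefore bounded in $L^2(P)$ by one constant, for all $P\in\mathcal P$.

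A dominated family contains a countable subfamily with the same null sets [14]. There are countably many sets $S$ of finite cost. Hence some countable mixture $\mu$ of members of $\mathcal P$ satisfies $P_S\ll\mu_S$ for all these $S$ and all $P\in\mathcal P$.

Enumerate the components and give the $j$th one weight $2^{-j}$. They then form a bounded sequence in a Hilbert sum of $L^2(\mu_S)$ spaces. By weak compactness and Mazur's lemma, suitable convex combinations of terms with index at least $l$ converge in norm as $l\to\infty$. Along a subsequence, every component converges $\mu$-almost surely. Convex combinations are again allocations and preserve (3.10), so we keep the notation.

Each component now converges $P$-almost surely for every $P\in\mathcal P$. Since it is bounded in $L^2(P)$, it also converges in $L^1(P)$. We denote the limits by dropping $l$.

No mass escapes to expensive models. For every $l$, $b$, and $P\in\mathcal P$,

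$$
\sum_{w(S)>b}\mathbb E_P[m_S^l]\le\frac Kb,\qquad
\sum_{w(S)>b}\mathbb E_P|g^l_S|\le\frac K{\sqrt b},\qquad
\sum_{i:\,w(S\cup\{i\})>b}\mathbb E_P[F^l_{S,i}]\le\frac Kb .
$$

The first bound follows from $\mathbb E_P[c^l]\le K$. The second follows from the first, (3.2), and the Cauchy–Schwarz inequality. In the third, $S$ is fixed, and the transitions are disjoint events that each force a final cost above $b$. By Fatou's lemma, the limits satisfy the same bounds.

Only finitely many sets cost at most $b$, so all these sums pass to the limit in $L^1(P)$. Thus $n^l\to n=\sum_iF_{\emptyset,i}$. Both (3.1) and $\sum_Sm_S=n$ hold $P$-almost surely, and $s(P)=a+\mathbb E_P[g]$.

Define $v_S=g_S^2/m_S$, with the conventions of (3.5). This expression is lower semicontinuous in $(g_S,m_S)$, so Fatou's lemma gives $\mathbb E_P[v+c]\le2\gamma$. In particular, $g_S=0$ almost surely where $m_S=0$. If $n$ were zero, $s$ would be constant. Hence $n>0$.

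Run the replicate with these limits, stopping with score $a$ at any record where (3.1) fails. The proof of Lemma 3.1 applies, and $\sum_Sm_S=n$ gives termination. The replicate is unbiased, with variance at most $2\gamma n$ and expected cost at most $2\gamma/n$. Its variance times its expected cost is at most $\mathbb E_P[v]\,\mathbb E_P[c]\le\gamma^2$.

(c) Let the bounds on variance and expected cost be $\sigma^2$ and $\bar c$. For large $p$, average $N=\lfloor p/(20\bar c)\rfloor$ independent copies, and abort if the cost would exceed $p$. By the Markov and Chebyshev inequalities, the error is at most $\varepsilon=\sigma\sqrt{20/N}$ with probability at least $0.9$. Theorem 3.3 gives $\varepsilon^*(4p)\le2\varepsilon$. ∎

### 3.5. Discussion and practical considerations.

Constant rates $m_S$ and linear functions $g_S$ give randomized versions of the grouped estimators in [21]. Restricting them to the sets $\{i,\dots,k\}$ gives the sampling pattern of MFMC, and (3.1) then corresponds to the ordering of the sample sizes in [18]. By Theorem 3.3, it suffices to let $m_S$ and $g_S$ be functions of the outputs at the current input. Any further freedom gains at most universal constants in the worst case.

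*Convexity cannot be dropped.* Take two binary models with additive costs $w_1=p/2$ and $w_2=1$, where $p$ is even. Suppose that either $X_1=X_2$ almost surely or $X_1=1-X_2$ almost surely. One high-fidelity evaluation identifies the case, so $\varepsilon^*(p)\le(2p)^{-1/2}$.

However, (3.3) is unchanged when the class is replaced by its convex hull. The hull contains all laws with $X_2=0$, and budget $4p$ buys at most eight evaluations of $X_1$. By (3.6) for the hull, $J^*(p,p)$ is at least a positive absolute constant.

*Covariance bounds can be made convex by a pilot run.* Let $k<\infty$, let all outputs be real, and let all costs be finite. Suppose that $P$ lies in a closed convex class $\mathcal P_0$ and that $\operatorname{Cov}_P[X]\preceq\Sigma$ with $\Sigma\succ0$. Let $\bar x$ be the mean of $m'$ joint evaluations, and fix $\eta>0$.

By Markov's inequality, $(\bar x-\mathbb EX)^T\Sigma^{-1}(\bar x-\mathbb EX)\le\eta$ with probability at least $1-k/(\eta m')$. On this event, $P$ lies in the convex compact class

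$$
\big\{P\in\mathcal P_0:\ \mathbb E_P[(X-\bar x)(X-\bar x)^T]\preceq(1+\eta)\Sigma\big\}.
$$

Given such a pilot run, Theorem 3.3 applies to fresh inputs. The resulting RMSE is at most $3.3$ times the minimax error over the members of $\mathcal P_0$ with covariance at most $(1+\eta)\Sigma$.

*Computation.* If there are finitely many models with finite output sets and $\mathcal P$ is a polytope, linear programming duality turns (3.3) into a finite second-order cone program. Its size can be exponential in $k$, and we make no claim about the cost of solving it. Methods that choose the inputs themselves, such as sparse grids, lie outside the setting of section 2.2.

## 4. Example: surrogates with a posteriori error bounds.

MFMC needs no error estimators. This example shows how much they can be worth when they are available.

Let the costs be additive and let $X_1=y_1\in[-1,1]$. Each surrogate returns a pair $X_i=(y_i,\Delta_i)\in[-1,1]\times[0,2]$. Given numbers $d_i\in[0,1]$, let $\mathcal P$ consist of all laws with

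$$
|y_1-y_i|\le\Delta_i\ \text{ almost surely},\qquad\mathbb E[\Delta_i]\le d_i\qquad(i\ge2).
$$

Assumption 2.1 holds, and no ordering of the models is required. Put $\Delta_1=d_1=0$ and

$$
d(t)=\min\big(\{1\}\cup\{d_i:w_i\le t\}\big),\qquad\Phi(p)=\frac1{\sqrt p}\int_0^p\frac{d(t)}{2\sqrt t}\,dt .
$$

**Proposition 4.1.** *For this class, $\Phi(p)/10\le\varepsilon^*(p)\le23\,\Phi(p)$ for all $p>0$. An algorithm with budget $p$ whose evaluations do not depend on the observed outputs has worst-case RMSE at least $d(t)/\sqrt2$ whenever $t\ge2p\,d(t)$.*

*Proof.* The upper bound uses a randomized form of selective refinement [8]. Put $q=p/4$ and $t_j=2^{-j}q$. Let $L$ be the largest $j\ge1$ for which some model costs at most $t_j$. If there is none, set $L=0$ and return $0$.

At level $j\le L$, use a model with $w_i\le t_j$ and $d_i=d(t_j)$. Intersect $[-1,1]$ with the intervals $[y_i-\Delta_i,y_i+\Delta_i]$ of levels $j,\dots,L$. Let $z_j$ and $h_j$ be the midpoint and half-length of the result, with $z_{L+1}=0$ and $h_{L+1}=1$. These intervals are nested and contain $y_1$. Therefore

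$$
|z_j-z_{j+1}|\le h_{j+1},\qquad\mathbb E[h_j]\le d(t_j).
$$

Put $M_j=h_{j+1}/\sqrt{t_j}$ and $M_0=0$, so that $M_{j-1}\le M_j/\sqrt2$. A replicate starts at level $L$. After level $j$, it continues to level $j-1$ with probability $M_{j-1}/M_j$. Otherwise it stops with score

$$
\psi=M_L\,\frac{z_j-z_{j+1}}{M_j-M_{j-1}}.
$$

Its cost is at most $q$, and $\mathbb E[\psi\mid X]=z_1$. With $A=\sum_{j=1}^Ld(t_{j+1})\sqrt{t_j}$, we have $\mathbb E[\psi^2]\le4M_LA$ and $\mathbb E[C]\le A/M_L$. By Lemma 3.2, the RMSE at budget $4q$ is at most $d(q/2)+2A/\sqrt q$.

Since $d$ is nonincreasing, $d(q/2)\le\sqrt2\,\Phi(q)$. Comparing the $j$th term of $A$ with the integral over $[t_{j+2},t_{j+1}]$ gives $A\le5\sqrt q\,\Phi(q)$. Finally, $\Phi(q)\le2\Phi(p)$, and the upper bound follows.

For the lower bound, let $y_1=\sum_{j\ge1}2^{-j}\xi_j$ with independent signs $\xi_j$. Surrogate $i$ returns the partial sum over those $j$ with $2^{1-j}>d_i$, together with $\Delta_i=d_i$. Put $\tau_0=0$ and

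$$
\tau_j=\min\big(\{p\}\cup\{w_i:d_i<2^{1-j}\}\big),\qquad\eta_j=\big(1-\mathrm e^{-(\tau_j-\tau_{j-1})/p}\big)^{1/2}.
$$

Let $\xi_j$ have mean $\eta_j$ under $P$ and mean $-\eta_j$ under $Q$. Both laws lie in $\mathcal P$. Since $\sum_j\eta_j^2\le1$, they have densities with respect to the law generated by fair signs.

The outputs in a set $S$ are almost surely equivalent to the first $\nu\le\infty$ signs, where $\tau_\nu\le w(S)$ and $\tau_\infty=\lim_j\tau_j$. The geometric mean of their two densities is

$$
\prod_{j\le\nu}(1-\eta_j^2)^{1/2}=\mathrm e^{-\tau_\nu/(2p)}\ge\mathrm e^{-w(S)/(2p)}.
$$

Lemma A.2 therefore applies with $\lambda=1/(2p)$.

We have $\eta_j\ge(\sqrt{\tau_j}-\sqrt{\tau_{j-1}})/\sqrt{2p}$. Moreover, $d\le2^{2-j}$ on $(\tau_{j-1},\tau_j)$ and $d=0$ on $(\tau_\infty,p)$. Hence

$$
s(P)-s(Q)=2\sum_j2^{-j}\eta_j\ge\frac{\sqrt2}4\,\Phi(p).
$$

The argument for (3.7) gives $\varepsilon^*(p)\ge\sqrt2\,\Phi(p)/(8\sqrt{\mathrm e})\ge\Phi(p)/10$.

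For the last claim, assume $d(t)>0$, so that $w_1>t$. Flag each input with probability $d(t)$. At an unflagged input, all outputs are zero. At a flagged input, $y_1=\xi$, surrogates of cost at most $t$ return $(0,1)$, and the others return $(\xi,0)$. The choices $\xi=\pm1$ define two laws in $\mathcal P$ with means $\pm d(t)$.

At most $p/t$ inputs receive a model of cost above $t$, and they are chosen independently of the flags. With probability at least $1/2$, none of them is flagged, and the two transcripts then coincide. On that event the two squared errors average at least $d(t)^2$. ∎

Suppose that $d(t)\asymp t^{-\alpha}$ for large $t$, with $0<\alpha<1$. The minimax error is then of order $p^{-\min\{\alpha,1/2\}}$, with an additional factor $\log p$ at $\alpha=1/2$. Every sampling plan fixed in advance, whatever estimator it uses, has error at least of order $p^{-\alpha/(1+\alpha)}$. Adapting within an input thus improves the exponent, whereas Theorem 3.3 shows that adapting across inputs gains only a constant.

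## 5. Conclusions.

For a continuous scalar mean over a convex compact class of output laws, one convex program solves the model management problem up to universal constants at every budget. Its solution is an average of independent replicates, and it competes with every algorithm that samples independent inputs. When the Monte Carlo rate is attainable, such averages reach the exact asymptotic constant for finitely many models. For dominated classes, an exactly unbiased replicate does at least as well in its product of variance and cost.

The best constants at finite budgets remain open. So do the corresponding questions for vector-valued targets and for nonconvex classes, where section 3.5 shows that (3.3) can be far from optimal.

## Appendix A. Auxiliary lemmas.

The *transcript* of an algorithm consists of its seed, its queries, and the outputs they return. The *affinity* of two transcript laws is $\int\sqrt{d\mathbf P\,d\mathbf Q}$. An algorithm with budget $p$ uses at most $p/w_{\min}$ inputs and finitely many models, so its number of steps is bounded.

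Let $P\ll\mu$ and write $u^P_S=dP_S/d\mu_S$. The event that an algorithm makes a given sequence of queries is determined by the seed and the outputs of those queries. This has two consequences. First, the density of the transcript under $P$, relative to that under $\mu$, is

$$
\prod_ju^P_{S_j}\big(X^j_{S_j}\big),\tag{A.1}
$$

where $X^j$ is the output vector at $Z_j$. In particular, $dP_T/d\mu_T=u_S^P(x_S)$ at the record $(S,x_S)$. Second, given the history, a newly queried output $X^j_i$ has the conditional law of $X_i$ given the outputs already seen at input $j$.

**Lemma A.1.** *For all $b\le\infty$ and $q>0$, we have $J^*(b,q)\le\omega(b,q)$.*

*Proof.* On $\mathcal P^3\times\mathcal A_b$, define

$$
\Psi=\frac12\big(s(P)-\mathbb E_P[g]\big)-\frac12\big(s(Q)-\mathbb E_Q[g]\big)+\frac{\mathbb E_R[v+c]}{2\sqrt q}.
$$

The best offset in (3.3) is the midpoint of the range of $s(P)-\mathbb E_P[g]$. Hence $\min_aJ_q=\max_{\mathcal P^3}\Psi$.

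We use the Kneser–Fan minimax theorem [9] in the following form. If a real function on a product of two convex sets is affine in each variable, and is continuous in a variable that ranges over a compact Hausdorff space, then the supremum over that variable and the infimum over the other commute. This gives

$$
J^*(b,q)=\sup_{\mathcal P^3}\ \inf_{\mathcal A_b}\Psi .
$$

Fix a triple. Since $\mathcal A_b$ is a cone, the infimum is $-\infty$ unless

$$
\sqrt q\,\big(\mathbb E_P[g]-\mathbb E_Q[g]\big)\le\mathbb E_R[v+c]\qquad\text{on }\mathcal A_b.\tag{A.2}
$$

If (A.2) holds, the infimum is $(s(P)-s(Q))/2$. It remains to show that (A.2) implies admissibility.

Put $\mu=(P+Q+R)/3$. Let $T$ be a rule with a finite cap at most $b$. If $T$ stops at once, (3.5) is trivial, so assume that it does not. Let $\varphi=(\varphi_S)$ be a bounded measurable function of the record.

For each nonempty $S$ within the cap, regard the decision of $T$ as a function of $x_S$ with values in the simplex of probability vectors over the available actions. Bounded continuous functions are dense in $L^1(\mu_S)$. Passing to a subsequence and projecting onto the simplex, we obtain continuous decision probabilities that converge $\mu_S$-almost surely to those of $T$. Approximate $\varphi_S$ in the same way, keeping a uniform bound.

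For each approximation, let $F_{S,i}$ be the probability of passing from $S$ to $S\cup\{i\}$, and let $m_S$ be the probability of stopping at $S$. These are finite sums of products of decision probabilities, so they are continuous functions of $x_S$. Together with $g_S=m_S\varphi_S$ and $v_S=m_S\varphi_S^2$, they form an allocation. Bounded convergence in (A.2) gives

$$
\sqrt q\int\varphi\,d(P_T-Q_T)\le\int\varphi^2\,dR_T+\mathbb E_R[w(S_T)].
$$

For $\eta>0$, choose $\varphi=\frac{\sqrt q}2\,(u^P-u^Q)/(u^R+\eta)$. This function is bounded because the densities are at most $3$. We obtain

$$
\frac q4\int\frac{(u^P-u^Q)^2}{u^R+\eta}\,d\mu_T\le\mathbb E_R[w(S_T)].
$$

Letting $\eta\downarrow0$ proves (3.5). ∎

**Lemma A.2.** *Let $\lambda\ge0$. Suppose that two laws $P$ and $Q$ satisfy*

$$
\int\mathrm e^{\lambda w(S)}\sqrt{dP_T\,dQ_T}\ \ge\ 1\tag{A.3}
$$

*for every rule with cap $p$. Then, for every algorithm with budget $p$, the transcripts under $P$ and $Q$ have affinity at least $\mathrm e^{-\lambda p}$.*

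*Proof.* Put $\mu=(P+Q)/2$ and $H_S=\mathrm e^{\lambda w(S)}(u^P_Su^Q_S)^{1/2}$, so that $H_\emptyset=1$. The left side of (A.3) equals $\mathbb E_\mu[H_{S_T}]$.

On the finitely many sets with $w(S)\le p$, define by downward induction

$$
V_S=\min\Big\{H_S,\ \min_{i\notin S:\ w(S\cup\{i\})\le p}\mathbb E_\mu\big[V_{S\cup\{i\}}\mid X_S\big]\Big\}.
$$

Then $0\le V_S\le H_S$. Let $T$ be the rule that takes a minimizing action, with ties broken in a fixed order. Along its run, $V$ is a $\mu$-martingale that ends at $H_{S_T}$. Thus $V_\emptyset=\mathbb E_\mu[H_{S_T}]\ge1$, and so $V_\emptyset=1$.

Run the algorithm under $\mu$. Let $S_j(t)$ be the set of models evaluated at input $j$ after $t$ steps, and put

$$
Y_t=\prod_jV_{S_j(t)}\big(X^j_{S_j(t)}\big).
$$

Unused inputs contribute the factor $1$. Each step changes one factor. By the definition of $V$ and the conditional law described after (A.1), the conditional mean of the new factor is at least the old factor. The other factors are nonnegative and determined by the history.

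Hence $Y$ is a bounded submartingale with $Y_0=1$. At termination,

$$
1\le\mathbb E_\mu\Big[\prod_jV_{S_j}\Big]\le\mathbb E_\mu\Big[\prod_jH_{S_j}\Big]\le\mathrm e^{\lambda p}\,\mathbb E_\mu\Big[\prod_j\big(u^P_{S_j}u^Q_{S_j}\big)^{1/2}\Big].
$$

By (A.1), the last expectation is the affinity. ∎

**Lemma A.3.** *Let $(P,Q,R)$ be $(b,q)$-admissible, let $0<\tau<1/2$, and put $\kappa=1-2\tau$. For $|\theta|\le\tau$, define*

$$
P_\theta=\kappa R+(\tau+\theta)P+(\tau-\theta)Q\in\mathcal P.
$$

*For every algorithm with budget $p\le b$, the transcripts under $P_\theta$ and $P_{\theta'}$ have affinity at least*

$$
\exp\Big(-\frac{p\,(\theta-\theta')^2}{2q\kappa^2}\Big).
$$

*Proof.* Put $\mu=(P+Q+R)/3$ and $\lambda=(\theta-\theta')^2/(2q\kappa^2)$. Fix a rule $T$ with cap $p$. Let $x$ and $y$ be the densities, relative to $\mu_T$, of its final record under $P_\theta$ and $P_{\theta'}$. Then $x,y\ge\kappa u^R$ and $x-y=(\theta-\theta')(u^P-u^Q)$. By (3.5),

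$$
1-\int\sqrt{xy}\,d\mu_T=\frac12\int\frac{(x-y)^2}{(\sqrt x+\sqrt y)^2}\,d\mu_T\le\frac{(\theta-\theta')^2}{8\kappa}\,\chi_T^2\le\lambda\kappa\,\mathbb E_R[w(S_T)].
$$

On the other hand, $\mathrm e^{\lambda w}-1\ge\lambda w$ and $\sqrt{xy}\ge\kappa u^R$ give

$$
\int\big(\mathrm e^{\lambda w(S)}-1\big)\sqrt{xy}\,d\mu_T\ge\lambda\kappa\,\mathbb E_R[w(S_T)].
$$

Together these inequalities prove (A.3) for $P_\theta$ and $P_{\theta'}$. Apply Lemma A.2. ∎

## References

[1] S. Ben-David and E. Blais, *A new minimax theorem for randomized algorithms*, in Proceedings of FOCS, 2020.

[2] N. Brawand, N. Leclerc, A. Ngo, M. Peterson, S. Vishwanath, L. Alhussein, and B. Wellner, *Active multiple-prediction-powered inference*, arXiv:2605.08429, 2026.

[3] F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu, *Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability*, arXiv:2410.05117, 2024.

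[4] C. Cowen-Breen, A. Agarwal, S. Bates, W. W. Cohen, J. Eisenstein, A. Globerson, and A. Fisch, *Multiple-prediction-powered inference*, arXiv:2603.27414, 2026.

[5] M. Croci, K. E. Willcox, and S. J. Wright, *Multi-output multilevel best linear unbiased estimators via semidefinite programming*, arXiv:2301.07831, 2023.

[6] T. Dixon, A. Gorodetsky, J. Jakeman, A. Narayan, and Y. Xu, *Optimally balancing exploration and exploitation to automate multi-fidelity statistical estimation*, arXiv:2505.09828, 2025.

[7] D. L. Donoho and R. C. Liu, *Geometrizing rates of convergence, II and III*, Ann. Statist., 19 (1991).

[8] D. Elfverson, F. Hellman, and A. Målqvist, *A multilevel Monte Carlo method for computing failure probabilities*, SIAM/ASA J. Uncertain. Quantif., 4 (2016).

[9] K. Fan, *Minimax theorems*, Proc. Natl. Acad. Sci. USA, 39 (1953).

[10] M. B. Giles, *Multilevel Monte Carlo path simulation*, Oper. Res., 56 (2008).

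[11] M. B. Giles and A.-L. Haji-Ali, *Multilevel nested simulation for efficient risk estimation*, SIAM/ASA J. Uncertain. Quantif., 7 (2019).

[12] R. D. Gill and B. Y. Levit, *Applications of the van Trees inequality: A Bayesian Cramér–Rao bound*, Bernoulli, 1 (1995).

[13] A. A. Gorodetsky, G. Geraci, M. S. Eldred, and J. D. Jakeman, *A generalized approximate control variate framework for multifidelity uncertainty quantification*, J. Comput. Phys., 408 (2020).

[14] P. R. Halmos and L. J. Savage, *Application of the Radon–Nikodym theorem to the theory of sufficient statistics*, Ann. Math. Statist., 20 (1949).

[15] A. Juditsky and A. Nemirovski, *Nonparametric estimation by convex programming*, Ann. Statist., 37 (2009).

[16] J. C. H. Lee and P. Valiant, *Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins*, in Proceedings of SODA, 2021; arXiv:1904.09228.

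[17] P. K. Pathak, *Unbiased estimation in fixed cost sequential sampling schemes*, Ann. Statist., 4 (1976).

[18] B. Peherstorfer, K. Willcox, and M. Gunzburger, *Optimal model management for multifidelity Monte Carlo estimation*, SIAM J. Sci. Comput., 38 (2016), pp. A3163–A3194.

[19] Y. Polyanskiy and Y. Wu, *Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens*, arXiv:1902.05616, 2019.

[20] C.-H. Rhee and P. W. Glynn, *Unbiased estimation with square root convergence for SDE models*, Oper. Res., 63 (2015).

[21] D. Schaden and E. Ullmann, *On multilevel best linear unbiased estimators*, SIAM/ASA J. Uncertain. Quantif., 8 (2020).

[22] T. Zrnic and E. J. Candès, *Active statistical inference*, in Proceedings of ICML, 2024.

[23] *Where curvature matters in adaptive estimation of nested expectations*, preprint, arXiv:2612.50848.
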